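# A NORM-FREE PROOF OF THE SPECTRAL BOUND FOR THE HERMITIAN AND SKEW-HERMITIAN SPLITTING ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Golub, and Ng proved that, for a positive definite linear system and any positive shift, the Hermitian/skew-Hermitian splitting (HSS) iteration converges, with a spectral radius bound determined by the shift and the eigenvalues of the Hermitian part. We derive this theorem from one factorization. Outside the disk given by the bound, the characteristic matrix of the iteration is, up to nonsingular factors, a positive definite matrix plus a skew-Hermitian one. Such a sum is nonsingular, a fact already needed to define the iteration. The bound therefore requires neither a norm estimate nor the Cayley transform of the skew-Hermitian part.

**Key words.** non-Hermitian matrix, positive definite matrix, splitting, HSS iteration, spectral radius

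**AMS subject classifications.** 65F10, 15A18

## 1. Introduction.

Consider the system of linear equations

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n, \tag{1.1}$$

where $A$ is *positive definite*. Throughout, this means that $\operatorname{Re}(x^*Ax)>0$ for all $x\neq0$, and it does not imply that the matrix is Hermitian. Write

$$A=H+S,\qquad H=\tfrac12(A+A^*),\qquad S=\tfrac12(A-A^*). \tag{1.2}$$

Bai, Golub, and Ng [3] proposed to alternate between these two parts, in the manner of Peaceman and Rachford [11].

**The HSS iteration method.** *Fix $\alpha>0$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,2,\ldots$, solve*

$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\[2pt] (\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+b.\end{cases} \tag{1.3}$$

Their main result [3, Theorem 2.2] bounds the spectral radius of this iteration by a number less than one that does not involve $S$. Their proof passes to a similar matrix, splits it into two Cayley transforms, and estimates the norm of each. The technique comes from the theory of alternating direction methods; see Kellogg [8] and, for monotone operators, Lions and Mercier [9]. It is also used in recent work on variants of HSS [4, 6, 10]. The shortest version known to us is a chain of norm estimates, which we reproduce in section 3.

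In this paper we show directly that no number outside the asserted disk is an eigenvalue. Any proof must first check that the matrices in (1.1) and (1.3) are nonsingular. We observe that the same check, applied to one more matrix, gives the bound.

The ideas behind the argument are classical. Excluding eigenvalues by showing that a matrix pencil inherits a property that forces nonsingularity is a standard way to treat the Gauss–Seidel iteration for strictly diagonally dominant matrices. The map from a disk to a half-plane used below is the one that links the small-gain and passivity theorems of control theory; see Anderson [1]. Our contribution is the resulting proof of the HSS theorem, which we have not seen elsewhere.

The paper is arranged as follows. Section 2 contains the whole proof. Section 3 compares it with the norm argument and identifies the property of $S$ on which it rests. Section 4 gives a few closing remarks.

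## 2. Convergence analysis of the HSS iteration.

We use two textbook facts [7]: a Hermitian matrix is unitarily diagonalizable, and $M^k\to0$ whenever the spectral radius $\rho(M)$ is less than one. The following observation is also standard.

LEMMA 2.1. *If $D$ is positive definite and $S$ is skew-Hermitian, then $D+S$ is nonsingular.*

*Proof.* For $x\ne0$, we have $\operatorname{Re}\,x^*(D+S)x=\operatorname{Re}\,x^*Dx>0$. ∎

THEOREM 2.2 (Bai, Golub, and Ng [3]). *Let $A\in\mathbb C^{n\times n}$ be positive definite, let $H$ and $S$ be given by (1.2), let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $H$, and let $\alpha>0$. Then (1.3) is well defined, its iteration matrix is*

$$M(\alpha)=(\alpha I+S)^{-1}(\alpha I-H)(\alpha I+H)^{-1}(\alpha I-S), \tag{2.1}$$

*and*

$$\rho(M(\alpha))\le\sigma(\alpha)\equiv\max_j\left|\frac{\alpha-\lambda_j}{\alpha+\lambda_j}\right|<1. \tag{2.2}$$

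*For every $x^{(0)}$, the iterates converge to the unique solution $x_*$ of (1.1).*

*Proof.* Since $x^*Hx=\operatorname{Re}\,x^*Ax$, the matrix $H$ is positive definite. By Lemma 2.1, $A$, $\alpha I+H$, and $\alpha I+S$ are nonsingular. Both equations in (1.3) hold with every iterate replaced by $x_*=A^{-1}b$. Subtracting and eliminating the half-step gives $x^{(k+1)}-x_*=M(\alpha)(x^{(k)}-x_*)$. It remains to prove (2.2).

Work in an orthonormal basis of eigenvectors of $H$. Then $S$ is still skew-Hermitian, and

$$C\equiv(\alpha I-H)(\alpha I+H)^{-1}=\operatorname{diag}(c_j),\qquad c_j=\frac{\alpha-\lambda_j}{\alpha+\lambda_j}.$$

Here $|c_j|<1$ because $\lambda_j>0$. Let $|z|>\sigma(\alpha)=\max_j|c_j|$, so that $zI+C$ is nonsingular. By (2.1),

$$(\alpha I+S)\bigl(zI-M(\alpha)\bigr)=\alpha(zI-C)+(zI+C)S=(zI+C)(D+S), \tag{2.3}$$

where $D=\alpha\operatorname{diag}\bigl(\frac{z-c_j}{z+c_j}\bigr)$. This diagonal matrix is positive definite, since

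$$\operatorname{Re}\frac{z-c_j}{z+c_j}=\frac{|z|^2-|c_j|^2}{|z+c_j|^2}>0. \tag{2.4}$$

By Lemma 2.1, the right-hand side of (2.3) is nonsingular. Hence $z$ is not an eigenvalue of $M(\alpha)$. ∎

The proof explains why the bound is independent of $S$. The matrix $S$ enters the factor $D+S$ unchanged, and the number $z$ only replaces $H$ by another positive definite matrix $D$. At $z=1$ we have $D=H$, so that $D+S$ is $A$ itself.

## 3. Comparison with the norm argument.

Nothing in this section is needed for Theorem 2.2. We first recall the known proof in its most economical form. With $e^{(k)}=x^{(k)}-x_*$, the two half-steps give

$$\begin{aligned}\|(\alpha I+S)e^{(k+1)}\|_2&=\|(\alpha I-H)e^{(k+\frac12)}\|_2\le\sigma(\alpha)\|(\alpha I+H)e^{(k+\frac12)}\|_2\\ &=\sigma(\alpha)\|(\alpha I-S)e^{(k)}\|_2=\sigma(\alpha)\|(\alpha I+S)e^{(k)}\|_2.\end{aligned} \tag{3.1}$$

The inequality follows by diagonalizing $H$. The last equality follows from $\|(\alpha I\pm S)e\|_2^2=\alpha^2\|e\|_2^2+\|Se\|_2^2$, which says that the Cayley transform

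$$Q=(\alpha I-S)(\alpha I+S)^{-1}$$

is unitary. One then regards $\|(\alpha I+S)\,\cdot\,\|_2$ as a norm and bounds the spectral radius by the induced norm of $M(\alpha)$.

All three proofs need the initial nonsingularity check, the error recurrence, and the diagonalization of $H$. Table 1 lists what each needs in addition.

TABLE 1. *Further ingredients in the proofs of Theorem 2.2.*

| Ingredient | Proof in [3] | Proof by (3.1) | Section 2 |
|---|---|---|---|
| Similarity, or weighted norm, built from $\alpha I+S$ | yes | yes | no |
| Unitarity of $Q$ | yes | yes | no |
| Norm estimate for the factor containing $H$ | yes | yes | no |
| Spectral radius bounded by an induced norm | yes | yes | no |
| Factorization (2.3) with the scalar formula (2.4) | no | no | yes |
| $\rho(M)<1$ implies $M^k\to0$ | yes | no | yes |

Thus the four norm-related steps are replaced by one factorization, and nothing is proved about $S$ beyond Lemma 2.1. The next theorem shows that the conclusion of that lemma is exactly what is required of $S$, once the diagonal entries of $H$ are allowed to be complex. Let $\mathcal D$ be the set of $n\times n$ diagonal matrices whose diagonal entries have positive real parts.

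THEOREM 3.1. *Let $\alpha>0$, and let $S\in\mathbb C^{n\times n}$ be arbitrary. The following are equivalent.*

(a) *$D+S$ is nonsingular for every $D\in\mathcal D$.*

(b) *$\alpha I+S$ is nonsingular and, for every $H=\operatorname{diag}(\lambda_j)\in\mathcal D$, the matrix (2.1) satisfies (2.2).*

*Proof.* Assume (a). Since $\alpha I\in\mathcal D$, the matrix $\alpha I+S$ is nonsingular. The condition $\operatorname{Re}\lambda_j>0$ gives $|c_j|<1$, and (2.3) and (2.4) hold for complex $c_j$. The proof of (2.2) therefore applies with (a) in place of Lemma 2.1.

Conversely, assume (b) and let $H\in\mathcal D$. Then $I-M(\alpha)$ is nonsingular, and direct calculation gives

$$(\alpha I+S)(I-M(\alpha))=\alpha(I-C)+(I+C)S=2\alpha(\alpha I+H)^{-1}(H+S).$$

Hence $H+S$ is nonsingular. ∎

For skew-Hermitian $S$, Theorem 3.1 recovers the known bound for the normal/skew-Hermitian splitting reviewed in [2]. For general $S$, it can be viewed as a form of Doyle's structured singular value test [5], applied to $Q$.

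*Remark.* The proof in section 2 does not rely, even implicitly, on a bound $\|Q\|\le1$. Take

$$S=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

Condition (a) holds because $D+S$ is triangular, so our argument applies. However, the powers $Q^k=I-(2k/\alpha)S$ are unbounded, and so $\|Q\|>1$ in every induced norm.

## 4. Conclusion and remarks.

For a positive definite matrix and a positive shift, the HSS convergence theorem follows from the factorization (2.3) and the nonsingularity statement that makes the iteration well defined. Since the earlier proofs are already short, the gain lies mainly in the number of ingredients.

The norm argument retains one advantage. Estimate (3.1) controls each individual step, which is not part of Theorem 2.2 but is used in the analysis of the inexact iteration in [3, section 3]. We have not attempted to simplify that analysis.
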